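# The Price of Slow Planning in Cooperative Networked Systems: Four Backlog Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic entities on a graph can pass commodities to their neighbors in every slot, but can revise their production plans only once every $T$ slots. Max-weight planning keeps the average backlog of requests at $O(T)$. How much of this backlog is unavoidable in a given economy? When can exchange make up for slow planning? We answer these questions for independent, bounded, i.i.d. demands with positive variance. The optimal backlog equals the value of a deterministic planning problem, up to a factor that depends only on the number of queues and a lower bound on the normalized variances. A centralized policy attains this order without knowing the demands. For a fixed economy with demand in the interior of its sustainability region, the optimal backlog is $\Theta(1)$, $\Theta(T^{1/2})$, $\Theta(T^{2/3})$ or $\Theta(T)$, and a condition on the cuts of the exchange graph decides which. The two fractional exponents occur only at the largest load that one fixed choice of plans can carry. At such loads the exponent is $2/3$, except in a set of demand directions of measure zero. All four regimes occur with two entities and two commodities, where max-weight planning can have linear backlog although the optimum is bounded.

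## I. Introduction

Iosifidis and Tassiulas [1] model an economy as a set of economic entities (EE) that produce commodities and use them to serve their own requests and those of their neighbors. Output can be redirected quickly, but a production plan stays in force for $T$ slots. They give a max-weight policy with a backlog bound proportional to $T$, and they call for further study of this loss.

A worst-case bound does not say how much a particular economy suffers from slow planning. An EE that alternates between two products accumulates requests for one while she makes the other. Two neighbors who specialize and trade may never need to change plans. We therefore ask: *for a given graph, given plans and given demands, how does the smallest achievable backlog grow with $T$?* Throughout, demands are independent, bounded, i.i.d. over time and of positive variance. As in [1], output cannot be stocked.

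We first remove the randomness from the problem. Let $F(b)$ be the least average backlog when demand flows deterministically at rate $b$ and periods have unit length. With $d$ queues, we show that the optimal stochastic backlog is within a factor $O(d^{3/2})$ of
$$\inf_{0<\epsilon\le1}\{d/\epsilon+T\,F(a+\epsilon\mathbf 1)\},$$
where $a$ is the mean demand. Random fluctuations thus act as a surcharge on the demand. The implied constant depends only on a lower bound on the normalized variances. We also give a centralized policy that achieves this order without knowing $a$.

We then determine how this expression grows. As demand increases along a ray, there is a load beyond which no fixed choice of plans suffices. If this load lies strictly inside the sustainability region, the backlog passes there from bounded to linear in $T$. It does so in one of exactly three ways, with critical backlog $T^{1/2}$, $T^{2/3}$ or $T$. We give matching bounds across each transition and show that $T^{2/3}$ is the generic case.

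Section II presents the model and the reduction. Section III treats unknown demands. Section IV classifies the regimes and gives an example. Section V discusses earlier work and the limits of the results. The proofs are in the Appendix.

## II. Production Calendars

We use the model of [1, Sec. III]. There are $N$ entities, $K$ commodities and a directed exchange graph with self-loops. A *queue* $q=(i,k)$ holds the requests of EE $i$ for commodity $k$. Let $\mathcal D$ be the set of queues with nonzero demand, and let $d=|\mathcal D|$. For $x\in\mathbb R^{\mathcal D}$ and $S\subseteq\mathcal D$, write $x_S=\sum_{q\in S}x_q$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

Each EE $j$ has finitely many plans. Under plan $p$ she produces a batch of $B_{jk}^p$ units of commodity $k$ per slot, and she may give each batch to one queue $(i,k)$ such that $(j,i)$ is an edge. A *profile* $z$ lists one plan for each EE. The profile is constant in each period $[nT,(n+1)T)$. If $M(t)$ is the delivered service and $A(t)$ is the new demand, then
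$$X(t+1)=[X(t)-M(t)]^++A(t),\qquad X(0)=0. \tag{1}$$

**Standing assumptions.** Units are chosen so that all $B_{jk}^p$ and $A_q(t)$ lie in $[0,1]$. The $A_q(t)$ are independent over $q$ and $t$, and identically distributed in $t$. They have means $a_q$ and variances at least $\sigma^2>0$.

A policy may use the past and independent randomization. Its *average backlog* is $\limsup_t\frac1t\sum_{\tau<t}E\|X(\tau)\|$. We write $\Phi(a,T)$ for the infimum over all policies, suppressing the dependence on the demand laws.

Let $f_z(S)$ be the total size, under $z$, of the batches that can reach some queue of $S$. This function is monotone and submodular. Define
$$\Lambda_z=\{\mu\ge0:\ \mu_S\le f_z(S)\ \ \forall S\},\qquad \Gamma=\bigcup_z\Lambda_z,\qquad \Lambda=Co(\Gamma).$$
By max-flow/min-cut, $\mu\in\Lambda_z$ exactly when $\mu$ is the mean service obtained by assigning or discarding the batches independently with suitable fixed probabilities. The convex hull $\Lambda$ is the sustainability region of [1]. We call $\Gamma$ the *fixed-plan region*.

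A *calendar* of length $m$ consists of profiles $z_0,\dots,z_{m-1}$ and piecewise constant rates $\mu(u)\in\Lambda_{z_{\lfloor u\rfloor}}$ for $u\in[0,m)$, repeated periodically over $\mathbb R$. Under demand $b$, the *deficit* over an interval is the integral of $b-\mu$. The calendar's fluid backlog and cost are
$$y_q(u)=\sup_{v\le u}\int_v^u\big(b_q-\mu_q(s)\big)\,ds,\qquad J(b)=\frac1m\int_0^m\|y(u)\|\,du. \tag{2}$$
If the deficit of $q$ over a full cycle is positive, then $y_q=\infty$. Otherwise the supremum can be restricted to $v\ge u-m$.

Let $F(b)$ be the infimum of $J(b)$ over all calendars. It is nondecreasing in $b$ and vanishes on $\Gamma$. It is finite in the interior of $\Lambda$, since each interior point is dominated by a rational mixture of points of $\Gamma$.

To *run* a calendar in the stochastic system, use profile $z_{n\bmod m}$ in period $n$. In slot $t$, assign the batches independently at random so that the mean service is $\bar\mu(t)=T\int_{t/T}^{(t+1)/T}\mu(u)\,du$. No queue is observed.

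**Lemma 1.** *Let $0<\epsilon\le1$, and run a calendar whose fluid backlog $y$ under demand $a+\epsilon\mathbf 1$ is finite. From any initial state,*
$$X_q(t)\le[X_q(0)-\epsilon t/3]^++1+Ty_q(t/T)+W_q(t), \tag{3}$$
*where $W_q(t)\ge0$ and $P(W_q(t)\ge x)\le e^{-\epsilon x/3}$. The expectation of the last three terms, summed over $q$ and averaged over a cycle, is at most $5d/\epsilon+TJ(a+\epsilon\mathbf 1)$.*

This motivates the quantity
$$\Psi(a,T)=\inf_{0<\epsilon\le1}\Big\{\frac d\epsilon+T\,F(a+\epsilon\mathbf 1)\Big\}. \tag{4}$$
The next theorem shows that no feedback policy can do much better.

**Theorem 1.** *There is $c>0$, depending only on $\sigma$, such that for every economy satisfying the standing assumptions and every $T\ge1$,*
$$c\,d^{-3/2}\,\Psi(a,T)\ \le\ \Phi(a,T)\ \le\ 5\,\Psi(a,T).$$

The lower bound is the main point. A policy with backlog $\varphi$ must keep up with the demand fluctuations in windows of length about $\varphi^2$. On some sample paths it therefore serves faster than $a$, by about $1/\varphi$. The proof cuts out such pieces and joins them into a calendar that has a surplus at every queue.

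## III. Planning with Unknown Demands

The best calendar depends on $a$. Since the surcharge $\epsilon$ also absorbs estimation errors, prior knowledge of $a$ is not needed.

> **Algorithm 1: Calendar Policy**
>
> Let $t_n=n!\,T$ and idle until $t_1$. For $n=1,2,\dots$:
> 1. Compute the empirical mean $\hat a$ of the demands before $t_n$.
> 2. Round each coordinate of $\hat a+\frac1n\mathbf 1$ up to a multiple of $\frac1n$, obtaining $b_n$.
> 3. Choose $\epsilon_n\in(0,1]$ and a calendar of length at most $n$ that minimize $d/\epsilon_n+TJ(b_n+\epsilon_n\mathbf 1)$ to within an additive $1$. If every value is infinite, choose arbitrarily.
> 4. Run that calendar during $[t_n,t_{n+1})$.

**Theorem 2.** *Under the standing assumptions, Algorithm 1 has average backlog at most $25\,\Psi(a,T)$, and hence at most $(25/c)\,d^{3/2}\,\Phi(a,T)$.*

The algorithm needs the graph, the plans and $T$, but no information about the demand laws. It therefore attains every order of growth found below.

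## IV. Backlog Regimes

Call a positive vector $a^*$ in the interior of $\Lambda$ a *threshold demand* if $a^*\in\Gamma$ and $(1+\delta)a^*\notin\Gamma$ for all $\delta>0$. Relative to $a^*$, we use the following terms.

- A profile $z$ *covers* a set $U$ if $a^*_S\le f_z(S)$ for all $S\subseteq U$. It is *good* if it covers $\mathcal D$.
- A set $S$ is *tight* under $z$ if $a^*_S=f_z(S)$.
- A nonempty set is *locked* if it is tight under every profile that covers it.

The total fluid backlog of a locked set can be lowered only by a profile that underserves part of that set.

A locked set is tight under all good profiles. Every threshold demand therefore has exactly one of three types, to which we attach an exponent $\gamma$.

1. **Rotating** ($\gamma=1$): no nonempty set is tight under all good profiles.
2. **Repairable** ($\gamma=1/2$): some nonempty set is tight under all good profiles, but no set is locked.
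3. **Locked** ($\gamma=0$): some set is locked.

**Lemma 2.** *For every threshold demand $a^*$ there is $\delta_1\in(0,1]$ such that $F((1+\delta)a^*)=\Theta(\delta^\gamma)$ for $0<\delta\le\delta_1$.*

Together with Theorem 1, this gives the classification.

**Theorem 3.** *Fix the graph and the plans, and let the standing assumptions hold.*

*(a) Let $a$ be in the interior of $\Lambda$. If $(1+\delta)a\in\Gamma$ for some $\delta>0$, then $\Phi(a,T)=\Theta(1)$. If $a\notin\Gamma$, then $\Phi(a,T)=\Theta(T)$. Otherwise $a$ is a threshold demand, and $\Phi(a,T)$ is $\Theta(T^{1/2})$, $\Theta(T^{2/3})$ or $\Theta(T)$ according as $a$ is rotating, repairable or locked.*

*(b) For every threshold demand $a^*$ there is $\delta_0>0$ such that, uniformly in $T\ge1$ and $|\delta|\le\delta_0$, the order of $\Phi((1+\delta)a^*,T)$ is as follows, with $1/0=\infty$.*

| Type of $a^*$ | $\delta\le0$ | $\delta>0$ |
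|---|---|---|
| Rotating | $\min\{1/\lvert\delta\rvert,\ T^{1/2}\}$ | $T^{1/2}+\delta T$ |
| Repairable | $\min\{1/\lvert\delta\rvert,\ T^{2/3}\}$ | $T^{2/3}+\sqrt\delta\,T$ |
| Locked | $\min\{1/\lvert\delta\rvert,\ T\}$ | $T$ |

*The constants depend only on the graph, the plans, $\sigma$, and $a$ in (a) or $a^*$ in (b).*

The exponent $2/3$ can be understood informally as follows. While good profiles are used, the backlog of their common tight set behaves like a random walk and reaches $\sqrt L$ after $L$ slots. Clearing it takes a bounded number of periods in which other queues are starved, at a total cost of order $T^2$. The average $\sqrt L+T^2/L$ is smallest at $L\approx T^{4/3}$. In the rotating case, switching among good profiles avoids this cost. In the locked case, the attempt to clear the set leaves a backlog of order $T$ inside it.

The way output is shared along the graph makes the middle case typical.

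**Theorem 4.** *For every graph and collection of plans, there are finitely many hyperplanes through the origin outside which every threshold demand is repairable.*

**Example.** Take two entities that can serve each other, and measure quantities in quarter units. EE 1 makes either 4 of commodity 1 or 3 of commodity 2. EE 2 makes either 1 of commodity 1 or 2 of commodity 2. The possible total outputs are $(5,0)$, $(4,2)$, $(1,3)$ and $(0,5)$. Let each EE generate half of the mean demand. The following total demands are all interior to $\Lambda$.

| Total demand | Structure | Optimal backlog |
|---|---|---|
| $(1/2,5/2)$ | $(1,3)$ has slack in both commodities | $\Theta(1)$ |
| $(1,2)$ | $(4,2)$ and $(1,3)$ are tight in different commodities | $\Theta(T^{1/2})$ |
| $(1,5/2)$ | $(1,3)$ is tight in commodity 1, which $(5,0)$ can clear | $\Theta(T^{2/3})$ |
| $(1,3)$ | $\mathcal D$ is locked | $\Theta(T)$ |

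Here both the usual max-weight rule and the planning step of [1, Algorithm 2] make the two producers maximize the value of their output at common prices $(w_1,w_2)\ge0$ derived from the backlogs. If arrivals are always positive, the price vector is nonzero after the first slot. Choosing output $(1,3)$ would require $3w_2\ge4w_1$ and $w_1\ge2w_2$, which is then impossible.

In the first and third rows, every other profile falls short by at least $1/2$ in some commodity. Max-weight planning therefore has backlog $\Omega(T)$ where the optimum is $\Theta(1)$ or $\Theta(T^{2/3})$. To achieve these orders, the entities must specialize *against* their comparative advantage most of the time.

## V. Discussion and Conclusions

The model is that of [1], which combines max-weight allocation [2] with the two-time-scale analysis of [3]. The bound in [1], like the bound for frame-based scheduling in [4], is linear in the period and concerns a particular policy. Theorems 1 and 3 concern the optimum over all policies, for each instance.

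The closest studies of an imposed review period are those of Chan, Huang and Sarhangian [5] and Talpur and Sarhangian [6]. They analyze finite-horizon fluid control of servers that are reassigned between shifts, and [6] determines the sensitivity of that fluid value to the period. Zhong and Ouyang [7] find the leading loss from holding actions fixed in finite-state jump control as the period tends to zero. Hu, Dong and Perry [8] prove asymptotic optimality of base-stock policies in stochastic lot scheduling as setup times grow. Our fractional regimes cannot be seen from the fluid problem at the true demand, because $F(a^*)=0$ at every threshold. We know of no earlier form of the equivalence in Theorem 1 or of the classification in Theorem 3.

Several ideas have clear antecedents. That small backlog forces the service rate to follow demand fluctuations underlies the converse of Berry and Gallager [9]. Our rule for joining sample paths is Blackwell's approachability argument [10], and Lemma 1 uses Kingman's martingale bound [11]. The $\sqrt\delta$ balance is that of the economic order quantity, and its stochastic counterpart is the cube-root law of Miller and Orr [12]. In our setting the fixed cost is not given: it arises from starving other queues, and the cuts of the graph determine whether that balance applies. The same four exponents classify finite partial-monitoring games [13], although we use nothing from that theory.

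Our results concern long-run averages and do not treat production costs. Algorithm 1 is centralized, and we make no claim that it is computationally efficient. In fact, recognizing the regime is NP-hard. Take an undirected graph with $N\ge2$ and $K=3$. Let each plan produce one unit of a single commodity, and give every queue Bernoulli demand of mean $1/(2N)$. This demand is interior to $\Lambda$. If the vertices can be partitioned into three dominating sets, then $2a\in\Gamma$ and the backlog is $\Theta(1)$. Otherwise every profile leaves some queue without a supplier, and the backlog is $\Theta(T)$. Deciding whether such a partition exists is NP-complete [14]. We leave open whether a distributed policy can attain all four orders.

## APPENDIX

**Proof of Lemma 1:** Fix $q$ and omit it from the notation. Put $\lambda=(a+2\epsilon/3)/(a+\epsilon)$, so that $0<\lambda\le1-\epsilon/6$. Then
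$$A(t)-M(t)=G(t)+\lambda\big(a+\epsilon-\bar\mu(t)\big)-\epsilon/3,$$
where $G(t)=\big(A(t)-a-\epsilon/3\big)+\big(\lambda\bar\mu(t)-M(t)\big)$.

Let $\theta=\epsilon/3$. Hoeffding's lemma gives $Ee^{\theta(A-a-\epsilon/3)}\le1$. Since $M$ is a sum of independent variables in $[0,1]$,
$$Ee^{-\theta M}\le e^{-(1-e^{-\theta})\bar\mu}\le e^{-\theta(1-\theta/2)\bar\mu}\le e^{-\theta\lambda\bar\mu}.$$
Thus the $G(t)$ are independent and $Ee^{\theta G(t)}\le1$. By the maximal inequality for nonnegative supermartingales, $W(t)=\max_{0\le s\le t}\sum_{s\le\tau<t}G(\tau)$ has the stated tail.

Unrolling (1) gives
$$X(t)\le\max\Big\{X(0)+\sum_{0\le\tau<t}(A-M)(\tau),\ \ 1+\max_{0\le s\le t}\sum_{s\le\tau<t}(A-M)(\tau)\Big\}.$$
By (2), $\sum_{s\le\tau<t}(a+\epsilon-\bar\mu(\tau))\le Ty(t/T)$, and (3) follows.

Finally, $y$ increases at rate at most 2, so $Ty(t/T)$ exceeds the average of $Ty$ over $[(t-1)/T,t/T]$ by at most 1. Also $EW\le3/\epsilon$. The cycle average is therefore at most $TJ+d(2+3/\epsilon)\le TJ+5d/\epsilon$. Q.E.D.

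**Proof of Theorem 1:** The upper bound follows from Lemma 1. For the lower bound, take any policy whose average backlog is less than some $\varphi<\infty$. We show that $\Psi=O(d^{3/2}\varphi)$. In this proof, implied constants depend only on $\sigma$.

*Preliminaries.* By (1), for all $s\le t$,
$$\sum_{s\le\tau<t}\big(A(\tau)-M(\tau)\big)\le X(t). \tag{5}$$

Put $\alpha=\sigma^3/8$. Let $Y=\sum c_{q\tau}(A_q(\tau)-a_q)$ be a finite sum with deterministic coefficients, and let $\rho^2=\sum c_{q\tau}^2>0$. Then
$$EY^+\ge2\alpha\rho,\qquad P(Y\ge\alpha\rho)\ge\alpha^2. \tag{6}$$
Indeed, $\sigma^2\rho^2\le EY^2\le\rho^2$ and $EY^4\le3\rho^4$. Hölder's inequality gives
$$2EY^+=E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}\ge\sigma^3\rho/\sqrt3.$$
The Paley–Zygmund inequality for $Y^+$ gives the second claim.

Since $X(t)\ge A(t-1)$, we have $\varphi\ge\sigma^2$. Let $H=72/\alpha^3$ and $\ell_0=\lceil(H\varphi)^2\rceil$. If $T\ge2\ell_0$, put $\ell=\ell_0$. Otherwise let $\ell$ be the least multiple of $T$ that is at least $\ell_0$. In both cases $H\varphi\le\sqrt\ell\le2H\varphi$. Set
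$$\epsilon=\frac{\alpha}{8\sqrt{d\ell}}.$$
Then $d/\epsilon=O(d^{3/2}\varphi)$, so it suffices to prove
$$TF(a+\epsilon\mathbf 1)=O(d^{3/2}\sqrt\ell). \tag{7}$$

*Case 1: $T\ge2\ell_0$.* We show that $a+\epsilon\mathbf 1\in\Gamma$, so that the left side of (7) is zero. Otherwise each profile $z$ has a nonempty set $S$ with $f_z(S)<a_S+\epsilon|S|$.

Condition on the history at the start of period $n$, including the chosen profile. Let $t=nT+h$ with $\ell\le h\le T$. Applying (5) and (6) to $S$ and the $\ell$ slots before $t$ gives
$$EX_S(t)\ge2\alpha\sqrt{|S|\ell}-\epsilon|S|\ell\ge\alpha\sqrt\ell.$$
At least half of all slots are of this form. The average backlog is then at least $\alpha\sqrt\ell/2>\varphi$, a contradiction.

*Case 2: $T<2\ell_0$.* We construct a calendar in four steps. Time is measured in slots until the last step.

*Step 1: choosing a window.* For a multiple $t_0$ of $T$ and an integer $h\in[T/2,T]$, put $t_1=t_0+\ell-T+h$ and
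$$R=\|X(t_1)\|+\frac1\ell\sum_{t_0\le t<t_0+\ell}\|X(t)\|.$$
Average $ER$ over $h$ and over the first $n$ values of $t_0$. The result is at most $\frac3{nT}\sum_{t\le nT+\ell}E\|X(t)\|$, which is below $3\varphi$ for large $n$. Fix $t_0$ and $h$ with $ER\le3\varphi$.

The window $[t_0,t_1)$ may end inside a period. We fill that period by stretching time. Give each of the last $h$ slots the duration $\kappa_\tau=T/h\le2$, and each earlier slot the duration $\kappa_\tau=1$. Every sample path now defines a fluid *block* of length $\ell$, in which the rate $M(\tau)$ is applied for time $\kappa_\tau$. A block consists of whole periods, each with a single profile.

The weights $\kappa_\tau$ are nondecreasing and at most 2. A weighted sum ending at $t$ is therefore a nonnegative combination, of total weight at most 2, of unweighted sums ending at $t$. By (5),
$$\sum_{s\le\tau<t}\kappa_\tau\big(A(\tau)-M(\tau)\big)\le2X(t)\qquad(t_0\le s\le t\le t_1). \tag{8}$$
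Define
$$\xi=\sum_{t_0\le\tau<t_1}\kappa_\tau(A(\tau)-a),\qquad \zeta_q=\max_{t_0\le s\le t\le t_1}\Big|\sum_{s\le\tau<t}(A_q(\tau)-a_q)\Big|.$$
By the same decomposition, every weighted interval sum of $A_q-a_q$, including $\xi_q$, has absolute value at most $2\zeta_q$.

*Step 2: a block for each direction.* Call a sample path *regular* if $R\le9\varphi/\alpha^2$ and $\|\zeta\|_2^2\le12d\ell/\alpha^2$. The variances are at most $1/4$, so Doob's inequality gives $E\zeta_q^2\le4\ell$. By Markov's inequality, a path is irregular with probability at most $2\alpha^2/3$.

Let $w\ge0$ with $\|w\|_2=1$. Since $\sum\kappa_\tau^2\ge\ell$, (6) gives $P(w\cdot\xi\ge\alpha\sqrt\ell)\ge\alpha^2$. Hence some regular path satisfies $w\cdot\xi\ge\alpha\sqrt\ell$. Consider its block under the demand $a+2\epsilon\mathbf 1$. By (8), the deficit over the whole block is at most
$$\Delta=2X(t_1)-\xi+2\epsilon\ell\,\mathbf 1.$$
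We have $2w\cdot X(t_1)\le18\varphi/\alpha^2\le\alpha\sqrt\ell/4$ and $2\epsilon\ell\|w\|\le\alpha\sqrt\ell/4$. Therefore
$$w\cdot\Delta\le-\alpha\sqrt\ell/2,\qquad \|\Delta\|_2=O(\sqrt{d\ell}). \tag{9}$$

Let $e_q(u)$ be the largest deficit of $q$ over a subinterval of the block that ends at $u$. Such an interval has at most two incomplete slots, each of duration at most 2. If $u$ lies in the stretched slot $t$, then (8) gives
$$e_q(u)\le2X_q(t)+2\zeta_q+4+2\epsilon\ell.$$
The same bound holds at $u=\ell$ with $t=t_1$. By regularity,
$$\frac1\ell\int_0^\ell\|e(u)\|\,du=O(d\sqrt\ell),\qquad \max_qe_q(\ell)=O(\sqrt{d\ell}). \tag{10}$$

*Step 3: joining the blocks.* Start with $r_0=0$. Choose block $n$ by Step 2 for $w=r_n/\|r_n\|_2$, using any admissible $w$ if $r_n=0$. Put $r_{n+1}=[r_n+\Delta_n]^+$. By (9),
$$\|r_{n+1}\|_2^2\le\|r_n\|_2^2-\alpha\sqrt\ell\,\|r_n\|_2+O(d\ell).$$
The norm cannot increase once it exceeds a suitable multiple of $d\sqrt\ell$, and each step changes it by $O(\sqrt{d\ell})$. Hence $\|r_n\|_2=O(d\sqrt\ell)$ and $\|r_n\|=O(d^{3/2}\sqrt\ell)$ for all $n$.

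Concatenate the blocks, and let $\hat y_q(u)$ be the largest deficit of $q$ over a subinterval of $[0,u]$ ending at $u$. Suppose $u$ lies in block $n$. Such an interval consists of at most three parts:

- the end of an earlier block, with deficit $O(\sqrt{d\ell})$ by (10);
- consecutive whole blocks ending with block $n-1$, with deficit at most $r_{n,q}$;
- a part of block $n$, with deficit at most that block's $e_q$.

Thus the average of $\|\hat y\|$ over each block, and its value at the end of each block, are both $O(d^{3/2}\sqrt\ell)$.

*Step 4: closing the cycle.* Choose a multiple $L$ of $\ell$ so large that $\epsilon L\ge\|\hat y(L)\|$, and repeat $[0,L)$ periodically. Under the smaller demand $a+\epsilon\mathbf 1$, the deficit over a cycle is nonpositive. The periodic fluid backlog at $u\in[0,L)$ is therefore at most $\hat y(u)+\hat y(L)$. Dividing time by $T$ produces a calendar and divides its backlog by $T$. This proves (7). Q.E.D.

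**Proof of Theorem 2:** Assume $\Psi<\infty$. In this proof, implied constants may depend on the economy, the demands and $T$. Fix $\epsilon^*$ and a calendar with $d/\epsilon^*+TJ(a+\epsilon^*\mathbf 1)\le\Psi+1$.

Let $\mathcal G_n$ be the event that every coordinate of the estimate at $t_n$ is within $1/n$ of its mean. On this event, $a\le b_n\le a+\frac3n\mathbf 1$. Hoeffding's inequality gives $P(\mathcal G_n^c)\le2d\,e^{-2t_n/n^2}=o(t_{n+1}^{-2})$. Since $X_q(t)\le t$, the event $\mathcal G_n^c$ contributes $o(1)$ both to the expected backlog summed over epoch $n$ and to $EX_q(t_{n+1})^2$.

For large $n$, on $\mathcal G_n$, the fixed calendar with surcharge $\epsilon^*/2$ is a candidate in line 3, of value at most $2(\Psi+1)$. As $\Psi\ge1$, the chosen value is at most $2\Psi+3\le5\Psi$. In particular, $\epsilon_n\ge1/(5\Psi)$. Under demand $a+\epsilon_n\mathbf 1$, the chosen calendar has finite fluid backlog, which is then at most $2n$ in each queue.

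Apply Lemma 1 conditionally on the history at $t_n$. We have $X_q(t_n)\le t_n$ and $t_{n+1}-t_n=nt_n$, so for large $n$ the first term of (3) vanishes at $t_{n+1}$. Consequently $EX_q(t_{n+1})^2=O(n^2)$.

It follows that the first term of (3), summed over epoch $n$, has expectation $O(1+EX_q(t_n)^2)=O(n^2)$ on $\mathcal G_n$. The remaining terms average at most $25\Psi$ over each complete cycle, and contribute $O(n^2)$ over an incomplete one. Hence, for $t_n\le t\le t_{n+1}$,
$$\sum_{\tau<t}E\|X(\tau)\|\le25\Psi\,t+O(n^3).$$
Since $n^3=o(t_n)$, the result follows. Q.E.D.

**Proof of Lemma 2:** Choose $g>0$ no larger than any nonzero value of $|a^*_S-f_z(S)|$. Consider any calendar with finite backlog under demand $(1+\delta)a^*$. If period $n$ uses profile $z$, then (2) gives, for $0\le s\le1$,
$$y_S(n+s)\ge y_S(n)+s\big((1+\delta)a^*_S-f_z(S)\big). \tag{11}$$
Suppose $z$ does not cover a set $U$. Applying (11) to a violated subset of $U$ gives
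$$\int_n^{n+1}y_U(u)\,du\ge g/2,\qquad y_U(n+1)\ge g. \tag{12}$$

*Rotating case, lower bound.* Every profile has a nonempty set $S$ with $f_z(S)\le a^*_S$, since otherwise it would support a larger multiple of $a^*$. By (11), every period contributes at least $\delta\min_qa^*_q/2$ to the integral of $\|y\|$.

*Rotating case, upper bound.* Let $\bar f$ be the average of $f_z$ over the good profiles. No nonempty set is tight under all of them, so there is $\eta>0$ with $(1+\eta)a^*_S\le\bar f(S)$ for all $S$.

The function $\bar f$ is the cut function of the averaged batches. By max-flow/min-cut, some assignment probabilities deliver $(1+\eta)a^*$ from those batches. Under each good profile $z$, the same probabilities deliver a vector $\nu_z\in\Lambda_z$, and these vectors average to $(1+\eta)a^*$.

For $\delta\le\eta$, use each good profile for one period, at the rate $(1-\delta/\eta)a^*+(\delta/\eta)\nu_z\in\Lambda_z$. These rates average to $(1+\delta)a^*$ and differ from it by $O(\delta)$. The cycle length does not depend on $\delta$, so the cost is $O(\delta)$.

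*Repairable case, lower bound.* Let $S\ne\emptyset$ be tight under all good profiles, and put $m=\lceil\delta^{-1/2}\rceil$. Consider any $m$ consecutive periods. If one of them uses a profile that is not good, the integral of $\|y\|$ over them is at least $g/2$ by (12). Otherwise it is at least $\delta a^*_Sm^2/2\ge a^*_S/2$ by (11). The cost is therefore $\Omega(1/m)=\Omega(\sqrt\delta)$.

*Repairable case, upper bound.* We order the queues so that each can be cleared without disturbing the earlier ones. Start with $U_d=\mathcal D$ and proceed for $r=d,\dots,1$. Since $U_r$ is not locked, some profile $z^r$ covers $U_r$ without making it tight. If $S,S'\subseteq U_r$ are tight under $z^r$, submodularity gives
$$a^*_{S\cup S'}+a^*_{S\cap S'}=f_{z^r}(S)+f_{z^r}(S')\ge f_{z^r}(S\cup S')+f_{z^r}(S\cap S').$$
Because $z^r$ covers $U_r$, the set $S\cup S'$ is tight as well. The union of all tight subsets is thus a proper subset of $U_r$. Choose $q_r\in U_r$ outside it, and put $U_{r-1}=U_r\setminus\{q_r\}$.

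Every subset of $U_r$ that contains $q_r$ has slack at least $g$. Hence $\Lambda_{z^r}$ contains the vector $\nu^r$ that equals $a^*$ on $U_{r-1}$, equals $a^*_{q_r}+g$ at $q_r$, and is zero elsewhere.

Let $\bar a=\max_qa^*_q$. Choose positive integers $n_1,\dots,n_d$, independent of $\delta$, such that
$$g\,n_r\ge1+\bar a\,(n_1+\dots+n_{r-1}).$$
For small $\delta$, build a calendar of length $m=\lceil\delta^{-1/2}\rceil$. For $r=1,\dots,d$, phase $r$ uses profile $z^r$ and rate $\nu^r$ for $n_r$ periods. The rest of the cycle uses a good profile and rate $a^*$.

Under demand $a^*$, queue $q_r$ accumulates a deficit of at most $\bar a(n_1+\dots+n_{r-1})$ before phase $r$. It has a surplus of $gn_r$ in phase $r$, and it is served at exactly its demand for the rest of the cycle. Its deficit per cycle is therefore at most $-1$. Its backlog is bounded independently of $m$ and is zero outside the $d$ phases.

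Raising the demand to $(1+\delta)a^*$ adds at most $\delta\bar am=O(\sqrt\delta)$ to the deficit over any interval of length at most $m$. For small $\delta$ the cycle deficits remain negative, so the backlog rises by $O(\sqrt\delta)$. The cost is $O(1/m+\sqrt\delta)=O(\sqrt\delta)$.

*Locked case.* Let $U$ be locked. By (11), $y_U$ strictly increases during every period whose profile covers $U$. As $y$ is periodic, some period does not cover $U$. By (11), (12) and induction, $y_U(n)\ge g$ at all later integer times, and hence at all integer times. Every period therefore contributes at least $g/2$. For the upper bound, $F$ is monotone and is finite at $(1+\delta_1)a^*$ for small $\delta_1$. Q.E.D.

**Proof of Theorem 3:** By Theorem 1, it suffices to estimate $\Psi$.

(b) Let $\delta_0=\delta_1/2$ and $F_*(s)=F((1+s)a^*)$. Since $a^*$ is positive and $F$ is monotone, a surcharge along $\mathbf 1$ can be replaced by one along $a^*$ at the price of constant factors:
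$$\Psi((1+\delta)a^*,T)=\Theta\Big(\inf_{0<\eta\le1}\{1/\eta+TF_*(\delta+\eta)\}\Big).$$
We have $F_*(s)=0$ for $s\le0$. By Lemma 2 and monotonicity, $F_*(s)=O(s^\gamma)$ on $(0,\delta_1]$ and $F_*(s)=\Omega(s^\gamma)$ on $(0,2]$. Put $\theta=T^{-1/(1+\gamma)}$, so that $T\theta^\gamma=1/\theta$.

For the upper bounds, take $\eta=\delta_0\theta$. This gives $O(1/\theta)$ if $\delta\le0$, and $O(1/\theta+T\delta^\gamma)$ if $\delta>0$. If $\delta<0$, the choice $\eta=|\delta|$ also gives $1/|\delta|$.

For the lower bounds, note that $1/\eta+T\eta^\gamma\ge1/\theta$ for every $\eta>0$. If $\delta>0$, then $F_*(\delta+\eta)=\Omega(\delta^\gamma+\eta^\gamma)$, which gives $\Omega(1/\theta+T\delta^\gamma)$. If $\delta\le0$, there are two possibilities. Either $\eta\le2|\delta|$ and the first term is at least $1/(2|\delta|)$, or $\delta+\eta>\eta/2$ and the sum is $\Omega(1/\theta)$. Substituting $\gamma=1,\frac12,0$ gives the table.

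(a) If $(1+\delta)a\in\Gamma$ for some $\delta>0$, then $F(a+\epsilon\mathbf 1)=0$ for some fixed $\epsilon\in(0,1]$, and $d\le\Psi\le d/\epsilon$. If $a\notin\Gamma$, every profile violates some cut, and the argument for (12) gives $F(a)>0$. Since $F(a+\epsilon\mathbf 1)<\infty$ for small $\epsilon$, we obtain $\Psi=\Theta(T)$. The remaining case is (b) with $\delta=0$. Q.E.D.

**Proof of Theorem 4:** For distinct nonempty sets $S,S'$ and profiles $z,z'$ with $f_z(S)>0$ and $f_{z'}(S')>0$, exclude the set
$$\{x:\ x_S\,f_{z'}(S')=x_{S'}\,f_z(S)\}.$$
This is a hyperplane, since the indicator vectors of $S$ and $S'$ are linearly independent.

Let $a^*$ be a threshold demand outside these hyperplanes. Over all profiles together, at most one nonempty set is tight. Every good profile has a nonempty tight set, so all good profiles share one set $S$. Thus $a^*$ is not rotating, and $S$ is the only set that could be locked.

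The function $f_z$ is additive over commodities. Under a good profile, each nonempty single-commodity part of $S$ is therefore tight. By uniqueness, $S$ involves only one commodity.

Let $z^*$ be a profile in which every EE maximizes her output of that commodity. Then $f_{z^*}\ge f_z$ on all subsets of $S$, for every $z$. In particular, $z^*$ covers $S$, and $x_S\le f_{z^*}(S)$ for all $x\in\Lambda$. Since $a^*$ is interior to $\Lambda$, we have $a^*_S<f_{z^*}(S)$. Hence $S$ is not locked, and $a^*$ is repairable. Q.E.D.
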